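\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\q{\theta}
\def\bl{\boldsymbol{l}}
\def\lg{\log_2}

\begin{document}
\title{A Siege of Uncertain Length --- $n^{\Theta(\log n)}$ Optimal Alphabetic Codes in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baer's siege problem asks for a binary code maximizing
$\sum_{i=1}^n p(i)\q^{l(i)}$, the probability that a message gets
through before a memoryless window closes. Its known algorithms take
$\q$ as given. We ask how many codes must be prepared for one source
so that an exactly optimal code is at hand whatever $\q$ turns out to
be. For unrestricted prefix codes, $1+\binom{n-1}{2}$ codes cover all
$\q\in(1/2,1)$. For alphabetic codes, the worst-case number is
$n^{\Theta(\log n)}$. The lower bound holds within every open
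subinterval of $(1/2,1)$, however short, for a source that depends on
the interval. Thus the cubic dynamic program for the alphabetic
problem cannot be extended to list optimal codes for a range of $\q$
in time polynomial in $n$. The construction also applies to each fixed
$\q\in(1/2,1)$. If the optimal alphabetic success probability is
computed by two-input maxima and sums and by nonnegative scaling, the
least formula size is $n^{\Theta(\log n)}$ and the least circuit depth
is $\Theta(\log^2 n)$.
\end{abstract}

\section{Introduction}

A commander under siege must learn what a spy knows by asking yes-or-no
questions, and the questioning may be cut off at any moment.
Baer~\cite{Baer06} turned this story of R\'{e}nyi's into a coding
problem. Each further question can be completed with probability $\q$,
and the plan of questions should maximize the chance of finishing. The
best plan depends on $\q$. Suppose that the commander knows the
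probabilities of the possible reports, but will learn how hard the
enemy is pressing only when the spy returns. He would like a book of
plans containing a best one for each $\q$. How long must the book be?

For unrestricted questions, the two ends of the range are described
in~\cite{Baer06}. A unary code serves for all $\q\le 1/2$, and one
Huffman code serves for all $\q$ close enough to $1$. That paper also
argues that comparisons, which yield alphabetic codes, are the
practical questions to ask. It finds an optimal alphabetic code for a
given $\q$ in $O(n^3)$ time and shows by small examples that the usual
speedups fail; see also~\cite{Baer10}.

We show that the two kinds of questions lead to very different books.
Section~\ref{formal} defines the quantity to be bounded.
Section~\ref{huff} gives a quadratic bound for unrestricted codes, and
Section~\ref{upper} gives the bound $n^{O(\log n)}$ for alphabetic
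codes. The main result is a matching worst-case lower bound in every
open subinterval of $(1/2,1)$. It rests on a five-symbol example,
analyzed in Section~\ref{link}, from which Section~\ref{lower} builds
the source. Section~\ref{formula} uses the same source to determine how
far the recurrence of~\cite{Baer06} can be flattened, using its own
operations, for fixed $\q\in(1/2,1)$. Section~\ref{conclusion}
discusses earlier work and the limits of these results.

\section{Formalizing the Question}
\label{formal}

Symbols $1,\ldots,n$, where $n\ge2$, have positive weights $w(i)$.
Scaling the weights does not change which codes are optimal, so we do
not normalize them to probabilities. A binary prefix code with length
vector $\bl$ has value
$$S_\q(w,\bl)\triangleq\sum_{i=1}^n w(i)\q^{l(i)},\qquad 0<\q<1.$$
The code is \emph{alphabetic} if the leaves of its tree are
$1,\ldots,n$ from left to right. Removing a node with one child
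increases the value, so we consider only trees in which every internal
node has two children. The best value $W_{j,k}$ of an alphabetic tree on
symbols $j,\ldots,k$ satisfies $W_{j,j}=w(j)$ and
\begin{equation}
W_{j,k}=\q\max_{j\le s<k}\,[W_{j,s}+W_{s+1,k}].
\label{dp}
\end{equation}
This is Baer's adaptation~\cite{Baer06} of the method of Gilbert and
Moore~\cite{GiMo}.

For given weights, a set of codes \emph{covers} an interval $I$ if it
contains an optimal code for every $\q\in I$. Let $\nu_n(I)$ be the
least number such that, for any $n$ positive weights, the alphabetic
problem can be covered on $I$ by at most $\nu_n(I)$ codes. Ties cannot
inflate this number, since a cover needs only one optimal code for
each~$\q$.

\section{Unrestricted Codes}
\label{huff}

Without the alphabetic constraint, an optimal code results from
repeatedly replacing the two least weights $x$ and $y$ with
$\q(x+y)$, breaking ties arbitrarily \cite{HKT,Park,Humb,Baer06}.

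\begin{theorem}
For any $n$ positive weights, at most $1+\binom{n-1}{2}$ codes cover
$(1/2,1)$ in the unrestricted problem.
\label{thuff}
\end{theorem}

\begin{IEEEproof}
Assume $w(1)\le\cdots\le w(n)$, and let $M_i(\q)$ be the weight created
by the $i$th merge. Every entry of the sorted list after a merge is a
nondecreasing function of $\q$ and of the sorted list before it. By
induction, $M_i(\q)$ is nondecreasing in~$\q$.

After $x\le y$ are merged, the new weight is at least $x$ and all other
weights are at least $y$. Hence $M_1\le M_2\le\cdots$, and the algorithm
can be run with one queue of original items and one of merged items, as
in~\cite{Baer08}. Prefer original items in ties. The run is then
determined by tests of the form $w(j)\le M_i(\q)$. Here $j\ge i+2$,
because $i$ merges consume at least $i+1$ original items. There are
$\binom{n-1}{2}$ such tests, and each can change only from false to
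true as $\q$ grows. The bound on the number of runs follows.
\end{IEEEproof}

\section{An Upper Bound for Alphabetic Codes}
\label{upper}

There are exponentially many alphabetic trees, but one source never
needs more than a small fraction of them. The proof combines Gusfield's
halving argument for parametric paths~\cite{Gusf} with the usual
balanced decomposition of trees \cite{VSBR,Rytt}.

\begin{theorem}
$\nu_n((0,1))\le n^{O(\log n)}$.
\label{tupper}
\end{theorem}

\begin{IEEEproof}
A \emph{fragment} is an alphabetic tree on a run of consecutive symbols
in which at most one subtree has been replaced by a leaf of weight
zero, the \emph{hole}. Its \emph{size} is the number of other leaves.
Its \emph{type} records the run and, if there is a hole, the depth of
the hole and the run that it replaces. There are $O(n^5)$ types, and a
type of size at most one contains just one fragment. Let $V_\tau(\q)$
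be the best value of a fragment of type~$\tau$.

A fragment of size $r\ge2$ splits into at most five fragments of size
at most $r/2$. If it has no hole, take the lowest node $u$ whose subtree
has size greater than $r/2$. The parts are the two child subtrees of
$u$ and the remainder, in which $u$ becomes a hole. If it has a hole,
do the same with the lowest such node on the path from the root to the
hole. Only the child subtree without the hole can then be too large, in
which case we split it into three as before.

A \emph{scheme} records the types of the parts and how they fit
together. There are $n^{O(1)}$ schemes. A scheme fixes the depth $d_k$
at which its $k$th part is rooted, and replacing that part with any
fragment of the same type $\tau_k$ preserves the type of the whole.
Therefore
\begin{equation}
V_\tau(\q)=\max_{\text{schemes for }\tau}\ \sum_k \q^{d_k}V_{\tau_k}(\q).
\label{halve}
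\end{equation}

Suppose $(0,1)$ has been cut into open intervals, on each of which
every type of size at most $r$ has a fragment that is optimal
throughout. On one of these intervals, each scheme for a type of size
at most $2r$ contributes a single polynomial of degree less than $n$ to
(\ref{halve}). Cutting at the roots of all nonzero differences of these
polynomials produces $n^{O(1)}$ subintervals with the same property for
$2r$. After $\lceil\lg n\rceil$ rounds, there are $n^{O(\log n)}$
intervals, each covered by one code. By continuity, these codes also
cover the cut points.
\end{IEEEproof}

\section{Five Symbols with Two Best Lengths}
\label{link}

Fix $\q\in(1/2,1)$. A \emph{tile} of \emph{exponent} $e$ is an interval
$[k2^e,(k+1)2^e)$, where $k$ and $e$ are arbitrary integers. For any
integer $D$, alphabetic trees correspond to partitions of $[0,2^D)$
into $n$ tiles, the $i$th of exponent $e_i=D-l(i)$. We will use the
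following \emph{alignment rule}: a run of tiles lying between two tiles
of exponent at least $e$ has length divisible by $2^e$. In particular,
no tile is shorter than both of its neighbors.

Applying a Lagrange multiplier to the Kraft equality, define the
\emph{gain} of weight $w$ on a tile of exponent $e$ as
$$\phi(w,e)\triangleq w\q^{1-e}-(1-\q)2^e.$$
The total gain of a tree is $\q^{1-D}S_\q(w,\bl)-(1-\q)2^D$, so the
optimal trees are those of greatest total gain. Direct calculation gives
\begin{align}
\phi(w,e+1)-\phi(w,e)&=(1-\q)\q^{-e}\,[w-(2\q)^e],\label{step}\\
\phi(w,e)+\phi(w',e)&=\phi(\q(w+w'),e+1),\label{merge}\\
\phi((2\q)^k w,e+k)&=2^k\phi(w,e).\label{scale}
\end{align}
By (\ref{step}), if $(2\q)^{e-1}<w<(2\q)^e$, the gain of $w$ strictly
rises up to exponent $e$ and strictly falls thereafter. Weight $1$ has
exactly two best exponents, $0$ and~$1$.

Moreover, if $w<w'$ and $e\ge e'$, then
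\begin{equation}
\phi(w,e)+\phi(w',e')\le\phi(\q(w+w'),f+1)
\label{pair}
\end{equation}
for some integer $f\in[e',e]$, with strict inequality if $e>e'$. To see
this, suppose $e>e'$. If $w<(2\q)^{e-1}$, lowering $e$ by one increases
the left side. Otherwise $w'>(2\q)^{e'}$, and raising $e'$ by one
increases it. Continue until the exponents meet, and apply
(\ref{merge}).

A \emph{link} is the sequence of weights $(a,z,b,z,a)$, where
$$a=1+\frac{7\sigma}{8},\quad
b=1+\frac{3\sigma}{4}+\frac{\sigma}{1+\q},\quad
z=\frac{1-\q}{\q}-\sigma.$$
Merging neighbors produces the weights
\begin{align*}
a'&\triangleq\q(a+z)=1-\q\sigma/8,\\
b'&\triangleq\q(b+z)=1+\q\sigma\left(\tfrac{1}{1+\q}-\tfrac14\right),\\
b''&\triangleq\q(b'+z)=1-\q\sigma\left(\tfrac{1}{1+\q}+\tfrac{\q}{4}\right).
\end{align*}
Fix $\sigma>0$ so small that $0<z<1$, that $a,b,b'\in(1,2\q)$, and that
$a',b''\in((2\q)^{-1},1)$. Then $a,b,b'$ have best exponent $1$, while
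$a',b''$ have best exponent~$0$.

\begin{lemma}
Among placements of a link on five consecutive tiles, the total gain
is greatest exactly for the following.
\begin{itemize}
\item \emph{Short}: lengths $(\frac12,\frac12,2,\frac12,\frac12)$,
starting at an odd integer.
\item \emph{Long}: lengths $(2,1,\frac12,\frac12,2)$ or
$(2,\frac12,\frac12,1,2)$, starting at an even integer.
\end{itemize}
\label{llink}
\end{lemma}

\begin{IEEEproof}
These lengths form tiles exactly when they start as stated. By
(\ref{merge}), the short gain is $2\phi(a',0)+\phi(b,1)$ and the long
gain is $2\phi(a,1)+\phi(b'',1)$. Since
$\phi(1+\xi,1)=2\q-1+\xi$ and $\phi(1+\xi,0)=2\q-1+\q\xi$, both equal
$$\Phi\triangleq3(2\q-1)+\sigma\left(\frac34+\frac1{1+\q}-\frac{\q^2}{4}\right).$$
Now consider any placement, with exponents $e_1,\ldots,e_5$.

First suppose $e_2\ge e_1$ and $e_4\ge e_5$. Applying (\ref{pair}) to
both outer pairs bounds the gain by $2\phi(a',0)+\phi(b,1)=\Phi$.
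Equality requires the short placement.

Next suppose exactly one of these inequalities holds. By symmetry, say
$e_2\ge e_1$ and $e_4<e_5$. Alignment gives $e_4\ge e_3$. Applying
(\ref{pair}) to symbols $1,2$ and to symbols $3,4$ bounds the gain by
\begin{multline*}
\phi(a',0)+\phi(b',1)+\phi(a,1)\\
=\Phi-\sigma(1-\q)\left(\frac1{1+\q}-\frac{1-\q}{8}\right)<\Phi.
\end{multline*}

Finally suppose $e_2<e_1$ and $e_4<e_5$. Alignment gives
$e_3=\min(e_2,e_4)$ and rules out $e_2=e_3=e_4$. By symmetry, say
$e_2>e_3=e_4$. The middle three symbols have gain
\begin{equation}
\phi(z,e_2)+\phi(b',e_3+1)\le\phi(b'',f+1)
\label{middle}
\end{equation}
for some $f\ge e_3+1$, with equality only if $e_2=e_3+1$. If
$\min(e_1,e_5)\le0$, the total gain is at most
$$\phi(a,1)+\phi(a,0)+\phi(b'',0)=\Phi-(1-\q)(a+b''-2).$$
This is less than $\Phi$, because
$$a+b''-2=\sigma\left(\frac78-\frac{\q}{1+\q}-\frac{\q^2}{4}\right)>\frac{\sigma}{8}.$$
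Otherwise $e_1,e_5\ge1$. By alignment, $2^{e_2}+2^{e_3+1}$ is an even
integer, which forces $e_3\ge-1$ and thus $f\ge0$. By (\ref{middle}),
the gain is at most $2\phi(a,1)+\phi(b'',1)=\Phi$. Equality requires
$e_1=e_5=1$ and $e_2=e_3+1=0$, which is a long placement.
\end{IEEEproof}

For example, $\q=0.6$ and $\sigma=1/15$ give the link
$(127,72,131,72,127)/120$, with $\Phi=82.28/120$.

A short link has length $4$ and a long one has length $6$. Each ends at
a point with the parity of its start, and that parity decides whether
it is short or long. Consecutive links of greatest gain are therefore
all short or all long.

\section{A Lower Bound for Alphabetic Codes}
\label{lower}

\begin{theorem}
For every nonempty open interval $I\subseteq(1/2,1)$,
$$\nu_n(I)\ge n^{(1/20-o(1))\lg n},$$
where the $o(1)$ term does not depend on $I$. Hence
$\nu_n(I)=n^{\Theta(\log n)}$.
\label{tlower}
\end{theorem}

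We first exhibit an integer optimization problem whose optimum changes
often. We then build weights whose optimal trees represent its feasible
solutions, and finally perturb the weights to represent its costs.

A \emph{sum program} is a complete binary tree in which each node $v$
has a finite set $A_v$ of integers, a real function $h_v$ on $A_v$, and
a real number $s_v$. A \emph{solution} assigns a value $y_v\in A_v$ to
every node so that the value of each internal node is the sum of the
values of its children. Its cost at $\lambda$ is
$$\sum_v\,[h_v(y_v)+\lambda s_v y_v].$$
Leaves have height $0$. The next construction follows the plan of those
for parametric shortest paths \cite{Cars,MuSh,GaRa}: each round uses a
bounded number of copies of the previous one and resolves one more
digit of the parameter.

\begin{lemma}
Let $m\ge1$ and $N\ge2$ be integers, and let $B=(m+1)N$. There is a
solvable sum program of height $m$, with every $A_v\subseteq[-B,B]$ and
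with root set $\{0\}$, in which no solution has least cost for two
different $\lambda\in\{0,\ldots,N^m-1\}$.
\label{lsum}
\end{lemma}

\begin{IEEEproof}
Write $\lambda=\sum_{j=1}^m d_jN^{m-j}$ in base $N$. Put
$\rho_j=\lambda\bmod N^{m-j}$ and $B_j=B-jN$. For $0\le j\le m$ and
real $c$, we construct a program $P_j(c)$ of height $j$, with all sets
in $[-B,B]$ and root set $\{-B_j,\ldots,B_j\}$. For every $\lambda$ in
the stated range and every root value $y$, it will have two properties.
\begin{itemize}
\item The least cost with root value $y$ is $c\rho_jy$ plus a finite
term independent of $y$.
\item Every solution attaining this cost has values $d_j,\ldots,d_1$ at
the right children of the nodes on the leftmost path, read from the top.
\end{itemize}
The lemma follows by restricting the root of $P_m(0)$ to $\{0\}$.

The program $P_0(c)$ is one node with $h_v=0$ and $s_v=c$. For $j\ge1$,
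let $R=N^{m-j}$ and $K=2|c|BN^m+1$. Place a new root, with value $y$,
above $P_{j-1}(c)$ on the left and $P_{j-1}(-2K)$ on the right. Call
their root values $t$ and $d$, and restrict $d$ to $\{0,\ldots,N-1\}$.
Add the cost
$$\frac{cR}{2}(t^2+d^2-y^2)+K[Rd(d+1)-d],$$
which is a sum of functions of single node values. As $y=t+d$, its
first term equals $-cRtd$.

Given $|y|\le B_j$, every $d$ is feasible, since $|y-d|\le B_{j-1}$. Up
to a term depending only on $\lambda$, the least cost for given $y$ and
$d$ is
\begin{equation}
c(y-d)(\rho_{j-1}-Rd)+K\psi(d),
\label{digit}
\end{equation}
where $\psi(d)=Rd(d+1)-d-2d\rho_{j-1}$. The difference
$$\psi(d)-\psi(d-1)=2(Rd-\rho_{j-1})-1$$
is at most $-1$ for $d\le d_j$ and at least $1$ for $d>d_j$. The first
term of (\ref{digit}) has absolute value at most $|c|BN^m<K/2$. Thus
$d_j$ is the only minimizer of (\ref{digit}). Since
$\rho_{j-1}-Rd_j=\rho_j$, the first property follows. The second
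follows by induction in the left subtree.
\end{IEEEproof}

Fix this program and a value $\q\in I$. Let $Z$ be the least power of
two greater than $3B$, and put $Q=Z^2$ and $U_j=2Q^j$.

Besides links, we use \emph{switches}, of weight $1$, and \emph{posts},
of weight $\sqrt{2\q}$. A switch has best tile lengths $1$ and $2$, and
a post has the unique best length $2$. An object of \emph{level} $j$ is
obtained by multiplying its weights by $(2\q)^{j\lg Q}$. By
(\ref{scale}), this stretches its best placements by the factor $Q^j$.
In particular, a post of level $j$ has best length $U_j$. A placement
of a sequence of posts, switches, and links on consecutive tiles is
\emph{tight} if each of them has its greatest possible gain.

A \emph{chain} of size $\Lambda\ge2$ consists of a post, a switch,
$\Lambda-1$ links, a switch, and a post, all of one level. Consider a
tight placement at level $0$. The first switch starts at an even point
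and the second ends at one. By Lemma~\ref{llink}, either both switches
have length $1$ and all links are short, or both have length $2$ and
all links are long. We call the chain short or long accordingly. At
level $j$, its length is then
$$(2\Lambda+1)U_j\quad\text{or}\quad(3\Lambda+1)U_j,$$
and both options are available from every multiple of $U_j$.

\begin{center}
{\bf Procedure for Building the Weights}
\end{center}

\begin{enumerate}
\item For $|y|\le B$, define
\begin{align*}
\Lambda_0(y)&=1+QZ(y+B+1),\\
\Lambda_j(y)&=\Lambda_0(y)-Zy\qquad(j\ge1).
\end{align*}
These integers are at least $2$ and are $O(Z^4)$.
\item Work upward through the program. For a node $v$ of height $j$
with children $v',v''$, choose $\pi_v\in\{0,\ldots,Q-1\}$ so that
$$E_v\triangleq\ell_{v'}+\ell_{v''}+\pi_v+\sum_{y\in A_v}(2\Lambda_j(y)+1)$$
is congruent to $-1$ modulo $Q$. Then set
$$\ell_v\triangleq2+(E_v+1)/Q+Z(B+1).$$
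Terms involving children are omitted when $j=0$.
\item Form the \emph{block} of $v$ from the following, in order: a post
of level $j+1$; the blocks of its children, if any; for each
$y\in A_v$, a chain of level $j$ and size $\Lambda_j(y)$, labeled
$(v,y)$; then $\pi_v$ posts of level $j$; and a post of level $j+1$.
\item Let $o$ be the root. Follow its block with between $1$ and
$\ell_o$ posts of level $m+1$, so that their number plus $\ell_o$ is a
power of two. Let $2^D$ be this power times $U_{m+1}$.
\item To reach any desired larger number of symbols, repeatedly replace
the last weight $(2\q)^{e-1/2}$ with two copies of $(2\q)^{e-3/2}$.
These also count as posts. Each has a unique best length, half that of
the post replaced.
\end{enumerate}

\begin{lemma}
The resulting weights $w$ have the following properties.
\begin{enumerate}
\item The optimal trees at $\q$ are exactly the tight tilings of
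$[0,2^D)$.
\item Each has exactly one long chain $(v,y_v)$ for each node $v$, and
the values $y_v$ form a solution. Every solution arises in this way.
\item All these trees have the same polynomial $x\mapsto S_x(w,\bl)$.
\end{enumerate}
Before Step 5, there are $O(2^mZ^5)$ symbols.
\label{lembed}
\end{lemma}

\begin{IEEEproof}
We prove the following by induction on the height $j$ of~$v$. Starting
from any multiple of $U_{j+1}$, a choice of long chains in the block of
$v$ admits a tight placement if and only if it selects one value at
each node of the subtree of $v$ and these values solve that subprogram.
The block then has length $(\ell_v+Zy_v)U_{j+1}$.

Any tight placement of a child block, chain, or post lying between the
two outer posts starts at a multiple of $U_j$ and has length divisible
by $U_j$. Any multiple of $U_j$ will serve as its start. These components can
therefore be chosen independently, subject only to the alignment of the
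closing post. Let $Y$ be the set of $y$ for which chain $(v,y)$ is
long. For $j\ge1$, the distance between the outer posts, in units of
$U_j$, is
\begin{equation}
E_v+Z(y_{v'}+y_{v''})+\sum_{y\in Y}\Lambda_j(y).
\label{inner}
\end{equation}
The closing post is aligned exactly when $Q$ divides this number, that
is, when
$$|Y|-1+Z\Bigl(y_{v'}+y_{v''}-\sum_{y\in Y}y\Bigr)\equiv0\pmod{Z^2}.$$
Since $|Y|\le2B+1\le Z$, reduction modulo $Z$ gives $|Y|=1$, say
$Y=\{y_v\}$. The congruence then says that $Z$ divides
$y_{v'}+y_{v''}-y_v$. This number has absolute value at most $3B<Z$, so
the condition is $y_v=y_{v'}+y_{v''}$. For $j=0$, the congruence is
$|Y|\equiv1\pmod Q$, which just says $|Y|=1$. In both cases the
distance is $E_v+1+QZ(y_v+B+1)$. Adding the outer posts gives the
claimed length and completes the induction.

The root value is $0$, so Steps 4 and 5 complete each tight placement
of the root block starting at $0$ to a tight tiling of $[0,2^D)$. This
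proves property 2. Because the program is solvable, tight tilings
exist. They maximize the gain of every post, switch, and link at once,
and no other tiling does. This proves property~1.

In every solution, the values at height $j$ sum to the root value $0$.
At level $j$, there are $2^{m-j}$ long chains. Since $\Lambda_j$ is
affine, they contain $2^{m-j}(\Lambda_j(0)-1)$ links altogether.
Neither number depends on the solution, and the two long placements of
a link are mirror images. Hence all tight tilings have the same multiset
of pairs $(w(i),l(i))$, which proves property~3.

Each node contributes at most $Z$ chains of $O(Z^4)$ symbols, together
with $O(Q)$ further posts. No tile in a tight root block is longer than
$U_{m+1}$, so $\ell_o$ is at most the number of symbols in that block.
Step 4 therefore at most doubles the count.
\end{IEEEproof}

Property 3 says that the tight trees remain tied when the parameter
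moves. An arbitrarily small change in the weights can thus control how
their ranking depends on the parameter.

\begin{IEEEproof}[Proof of Theorem~\ref{tlower}]
Consider chain $(v,y)$, of level $j$, and put $k=D-j\lg Q-1$. Let
symbol $i$ be its first switch, so that symbol $i+1$ begins a link.
Their depths are $(k,k)$ if the chain is long and $(k+1,k+2)$ if it is
short. For a real vector $\delta$, their contribution to
$S_x(\delta,\bl)$ in the long case exceeds that in the short case by
$$x^k(1-x)\,[\delta(i)+(1+x)\delta(i+1)].$$
Given $\epsilon>0$, choose $\delta(i)$ and $\delta(i+1)$ so that,
identically in~$x$,
$$\delta(i)+(1+x)\delta(i+1)
=-\frac{h_v(y)+s_vy\,(x-\q)/\epsilon}{\q^k(1-\q)}.$$
Do this for every chain, and let $\delta$ vanish elsewhere.

Put $x_\lambda=\q+\epsilon\lambda$ for $\lambda=0,\ldots,N^m-1$. A tight
tree representing the solution $(y_v)$ satisfies
$$S_{x_\lambda}(\delta,\bl)
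=G_\lambda-\sum_v r_{v,\lambda}\,[h_v(y_v)+\lambda s_vy_v].$$
Here $G_\lambda$ is independent of the tree, and
$$r_{v,\lambda}=\frac{x_\lambda^k(1-x_\lambda)}{\q^k(1-\q)},$$
with the $k$ belonging to $v$, tends to $1$ as $\epsilon\to0$. There are
finitely many trees and values of $\lambda$. We can therefore fix
$\epsilon$ so small that, for every $\lambda$:
\begin{itemize}
\item $x_\lambda\in I$;
\item $S_{x_\lambda}(w,\bl)$ is strictly greater for tight trees than
for all other trees;
\item every tight tree maximizing $S_{x_\lambda}(\delta,\bl)$ among
tight trees represents a solution of least cost at $\lambda$.
\end{itemize}
Next choose $\eta>0$ so small that $w+\eta\delta$ is positive and still
satisfies the second condition. By property 3 of Lemma~\ref{lembed},
every optimal tree for $w+\eta\delta$ at $x_\lambda$ represents a
solution of least cost at $\lambda$. By Lemma~\ref{lsum}, no tree is
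optimal at two of the points $x_\lambda$. Covering $I$ thus takes at
least $N^m$ codes.

Finally, take $N=\lceil2^{m/5}\rceil$. Since $Z=O(mN)$, the construction
needs $O(m^54^m)$ symbols, a number independent of $\q$. With Step 5,
it can be carried out on exactly $n$ symbols with
$m=(1/2-o(1))\lg n$. Then $N^m\ge2^{m^2/5}$ gives the lower bound, and
Theorem~\ref{tupper} gives the upper bound.
\end{IEEEproof}

A sufficiently small further change in the weights creates no new
optimal tree at any $x_\lambda$. The source can therefore be taken to
have rational probabilities.

\section{Bounds on Formulas and Depth}
\label{formula}

Now let $\q$ be known. Recurrence (\ref{dp}) computes $W_{1,n}$ from the
weights by maxima, sums, and multiplication by $\q$. Consider any
circuit whose inputs are weights or constants and whose gates take the
maximum of two values, add two values, or multiply one value by a
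nonnegative constant. Its \emph{depth} is the greatest number of
two-input gates on a path. It is a \emph{formula} if its graph is a
tree, and the \emph{size} of a formula is its number of leaves. Used as
written, (\ref{dp}) has depth at least $n-1$.

\begin{theorem}
Fix $\q\in(1/2,1)$. Among such circuits computing $W_{1,n}$ for all
positive weights, the least formula size is $n^{\Theta(\log n)}$ and
the least depth is $\Theta(\log^2n)$.
\end{theorem}

The lower bound uses the fact that a small formula has few linear
pieces along any line, as in the work of Hrube\v{s} and
Yehudayoff~\cite{HrYe}.

\begin{IEEEproof}
Each application of (\ref{halve}) takes depth $O(\log n)$ and halves the
fragment size. This gives depth $O(\log^2n)$. A circuit of depth $d$
unfolds into a formula of size at most $2^d$. It therefore remains to
show that every formula has size $n^{\Omega(\log n)}$.

Use the weights $w$ and the notation of the last proof. Define
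$\delta_\lambda$ to be
$$-\frac{h_v(y)+\lambda s_vy}{\q^k(1-\q)}$$
on the first switch of each chain $(v,y)$, and zero elsewhere. On tight
trees, $S_\q(\delta_\lambda,\bl)$ is a term independent of the tree minus
the cost at $\lambda$. For small $\eta>0$, the weights
$w+\eta\delta_\lambda$ are positive for all $\lambda\in[0,N^m-1]$, and
all their optimal trees are tight. By Lemma~\ref{lsum}, no tree is
optimal at two integers in this range.

Along this line, every subformula is a convex piecewise linear function
of $\lambda$. The sum or maximum of such functions with $r$ and $r'$
pieces has at most $r+r'$ pieces, so a formula of size $L$ has at most
$L$ pieces. If $L<N^m$, then $W_{1,n}$ is affine on the segment between
two of these integers. The value of a tree optimal at an interior point
of the segment is affine, never exceeds $W_{1,n}$, and equals it at that
point. That tree is thus optimal at both ends, a contradiction. Hence
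$L\ge N^m=n^{\Omega(\log n)}$.
\end{IEEEproof}

\section{Earlier Work, Limitations, and Conclusion}
\label{conclusion}

The closest results on codes are the examples in \cite{Baer06,Baer10}
that defeat Knuth's speedup and the Hu--Tucker method for $\q<1$. They
rule out particular algorithms. We know of no earlier superpolynomial
lower bound on the number of optimal alphabetic codes as $\q$ varies,
or on formulas for their value; see~\cite{BDV} for a recent survey of
alphabetic codes.

The order $n^{\Theta(\log n)}$ is familiar from parametric shortest
paths. There the upper bound is due to Gusfield~\cite{Gusf} and the
lower bound to Carstensen~\cite{Cars}. Mulmuley and Shah~\cite{MuSh}
simplified the lower bound, and Gajjar and Radhakrishnan~\cite{GaRa},
whose notion of covering we have used, extended it to planar graphs.
Those constructions choose both the graph and the way each edge depends
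on the parameter. In the siege problem only the $n$ probabilities can
be chosen, and Lemmas~\ref{llink} and~\ref{lembed} show that this is
enough. Circuits with maxima, sums, and scalar multiplications are
studied for other optimization problems in~\cite{HeSt}.

Our lower bounds concern exact optimality and use finely tuned
probabilities, whose precision we have not bounded. Exactness is
necessary for Theorem~\ref{tlower}. The success probability of each
code increases with $\q$, and the optimum lies between $1/(2n)$ and $1$
on $[1/2,1)$. Changing codes whenever the optimum has grown by a factor
$1+\epsilon$, for $0<\epsilon\le1$, therefore stays within that factor
of the optimum using $O(\epsilon^{-1}\log n)$ codes.

The link requires $1/2<\q<1$, so we prove no lower bound for
$\q\le1/2$ or for the minimization problem with $\q>1$. We also do not
know whether the quadratic order in Theorem~\ref{thuff} is attained.

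In summary, a commander free to ask any question can prepare for every
$\q\in(1/2,1)$ with quadratically many plans. One restricted to
comparisons may need $n^{\Omega(\log n)}$ plans, even if he already
knows $\q$ to within an arbitrarily short interval.

\end{document}
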